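\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,dsfont}
\usepackage[linewidth=1pt]{mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\lab}{lab}

\begin{document}
\title{Reach-Avoid Control of Linear Systems with Low-Dimensional Task and Noise: Dimension-Free Architectures and Their Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certified reach-avoid controllers are usually obtained by gridding, at a cost exponential in the dimension, or by restricting the controller, at an unknown loss of probability. We avoid both for discrete-time linear systems with polytopic constraints. We assume that the task and the noise have fixed dimension, and that a stabilizing feedback with bounded peak-to-peak gain is given. In the proposed architecture, Dynamic Programming runs on a grid of the task space and a finite set of modes, whose number is bounded independently of the state and input dimensions. A tracking layer executes the modes by averaging overlapping predictions. For every $\delta\in(0,1)$, the certified probability is at least that of the best controller whose constraints, safe set and target are tightened by $\delta$. For fixed $\delta$, synthesis takes time polynomial in the plant size, the horizon and the diameter of the safe set. The dependence on $1/\delta$ is exponential without noise and doubly exponential for bounded noise, up to a logarithmic factor in the top exponent. For arbitrary noise it is a tower of exponentials of height $O(1/\delta)$. All three rates are necessary already for four-dimensional tasks, the first two under the Exponential Time Hypothesis and the tower unless $\mathrm P=\mathrm{NP}$.
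\end{abstract}

\section{Introduction}
In many safety-critical systems the plant is large and the task is small. A vehicle has many internal states and actuators with limits of their own, while obstacles and targets concern two or three position coordinates. Dynamic Programming (DP) characterizes the largest probability of reaching a target safely \cite{abate2008}, but it does so on the full state space. The computational methods fall broadly into two groups.

Methods in the first group approach the optimum. Gridding comes with error bounds \cite{abate2010} and is complete up to arbitrarily small perturbations \cite{meng2023}, as are grid-based kinodynamic planners up to a safety margin \cite{donald1993}. Their cost is exponential in the state dimension. For incrementally stable systems, input sequences can replace the state grid \cite{zamani2016}, which moves the exponential cost to the input dimension. The approximation scheme of \cite{halman2018} admits many inputs, for convex problems with a scalar state.

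Methods in the second group gain scalability by restricting the controller or the certificate. Examples are open-loop underapproximations \cite{vinod2018}, polynomial certificates of fixed degree \cite{mazouz2026}, and layered designs in which a detailed model tracks a simple one \cite{girard2009,stamouli2025,stamouli2026}. They certify the controller they return, but do not bound its distance from the optimal reach-avoid probability.

Our starting point is the architecture of Schmid, Choi, So and Fan \cite{schmid2026}, in which DP sends references to a Model Predictive Controller (MPC). They observe that DP can be confined to the noisy coordinates if the MPC periodically returns all other states to zero. This gives a lower bound on the achieved probability, at a loss of performance that they note and leave unquantified. We ask whether a planner can omit the other states and still compete with all controllers. We show that it can, and we determine the cost.

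\textbf{Problem Formulation.}
We consider a state $x=(p,z)\in\mathbb R^n$, an input $u\in\mathbb R^m$, and the dynamics
\begin{subequations}\label{eq_system}
\begin{align}
p_{k+1}&=A_1p_k+y(z_k,u_k)+w_k, & y(z,u)&=A_2z+B_1u,\\
z_{k+1}&=f(z_k,u_k,v_k), & f(z,u,v)&=A_4z+B_2u+Ev.
\end{align}
\end{subequations}
We call $p\in\mathbb R^d$ the task state and $z$ the internal state, and write $A=\left[\begin{smallmatrix}A_1&A_2\\0&A_4\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]$. The pairs $(w_k,v_k)\in\mathbb R^d\times[-1,1]^{d'}$ are i.i.d.\ with an arbitrary law $\mu$, where $d'\le d$ and $E$ is injective. The case $d'=0$ contains the sampled model of \cite{schmid2026}. A general linear system $z_{k+1}=f(z_k,u_k,v_k)$ with task output $p=Cz$ is the case $A_1=0$, $y(z,u)=C(A_4z+B_2u)$, $w=CEv$.

The internal state and the input are constrained to compact polytopes $\mathcal G$ and $\mathcal U$, which are given by inequalities and contain the origin in their interiors. We choose the unit of length for $p$ so that $\|y(z,u)\|_\infty\le1$ on $\mathcal G\times\mathcal U$. The target and safe sets $\mathcal T\subseteq\mathcal S\subset\mathbb R^d$ are compact and need not be convex.

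A controller $\pi$ chooses $u_k$ as a Borel function of $x_0,\dots,x_k$, or equivalently of the past noise. It is admissible if, almost surely, $z_k\in\mathcal G$ for all $k\le N$ and $u_k\in\mathcal U$ for all $k<N$.

\begin{mdframed}
Given $x_0$ and a horizon $N$, find an admissible controller that approaches
\begin{equation}\label{eq_problem}
V^\star=\sup_{\pi\text{ admissible}}V^\pi,\qquad
V^\pi=\mathbb P\big(\exists k\le N:\ p_k\in\mathcal T,\ p_0,\dots,p_{k-1}\in\mathcal S\big).
\end{equation}
\end{mdframed}

For $\delta\in(0,1)$, let $V^\star_\delta$ be the value of \eqref{eq_problem} with the tightened sets
\[
(1-\delta)\mathcal G,\qquad(1-\delta)\mathcal U,\qquad\mathcal S\ominus\mathbb B_\delta,\qquad\mathcal T\ominus\mathbb B_\delta,
\]
where $\mathbb B_\delta=[-\delta,\delta]^d$. This benchmark ranges over all controllers with full state information and unlimited memory.

\textbf{Running Example.}
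For the quadcopter of \cite{schmid2026}, $p$ is the horizontal position and $z$ collects the other ten states. The planner in that work is two-dimensional because the vehicle comes to rest every $2.5$ seconds. Our planner also grids only $p$, but it imposes no stops. The bound on its size is unchanged if payload modes or actuators are added to the model, as long as the gain $\gamma$ in Assumption~\ref{ass_gain} does not grow.

\textbf{Contributions.} For fixed $d$ and $\gamma$ we prove the following.
\begin{itemize}
\item A layered controller $\pi$ and a computable certificate $\tilde V$ satisfy $V^\star_\delta\le\tilde V\le V^\pi\le V^\star$ whenever the tightened problem is feasible (Theorem~\ref{thm_main}). The planner state consists of a grid point in $\mathbb R^d$ and a mode.
\item The number of modes at each time is bounded independently of $n$, $m$, $N$, $\mathcal S$ and $\mathcal T$. Synthesis takes polynomial time multiplied by the factor in Table~\ref{tab_rates} (Theorem~\ref{thm_cost}). For the system class of \cite{schmid2026} started at rest, with a fixed regular task and nondegenerate Gaussian noise, this approximates $V^\star$ itself (Corollary~\ref{cor_gauss}).
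\item The three rates in Table~\ref{tab_rates} are necessary under standard complexity assumptions, already for $d=4$, $d'=0$ and $\gamma=18$ (Theorem~\ref{thm_lower}).
\end{itemize}

\begin{table}[!ht]
\centering
\caption{Factor multiplying a polynomial running time, with $t=1/\delta$. Here $\tow(j)$ is a tower of $j$ twos.}
\label{tab_rates}
\begin{tabular}{@{}llll@{}}\toprule
Noise & Sufficient & Not sufficient & Assuming\\\midrule
None & $2^{O(t\log t)}$ & $2^{o(t)}$ & Exponential Time Hypothesis\\
Support in a fixed bounded set & $2^{2^{O(t\log t)}}$ & $2^{2^{o(t)}}$ & Exponential Time Hypothesis\\
Arbitrary & $\tow(O(t))$ & $\tow(o(t))$ & $\mathrm P\ne\mathrm{NP}$\\\bottomrule
\end{tabular}
\end{table}

These are worst-case results. The full set of modes is far too large to enumerate in practice, and we report no experiments. Constraints and specifications are imposed at the sampling instants, whereas \cite{schmid2026} also treats the times in between.

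Several tools are borrowed. We use tubes \cite{mayne2005} and scenario trees \cite{scokaert1998} from robust MPC. Averaging shifted prediction windows comes from online optimization \cite{lin2012}. Our modes are branching versions of the finite output words of \cite{moor1999}, in the spirit of finite-depth behavioural equivalence \cite{hennessy1985} and of maneuver automata \cite{frazzoli2005}. The new point is that convexity makes such a finite-window model executable up to an error inversely proportional to the window length. For the tower lower bound, we take from Frick and Grohe \cite{frick2004} the idea of encoding a variable by a tree of very small depth. We combine it with the polynomial set systems of \cite{nisan1994}, so that the encoding survives convex relaxation.

Section~\ref{sec_back} recalls tubes and the complexity assumptions. Section~\ref{sec_arch} describes the architecture, Section~\ref{sec_bounds} bounds its error and cost, and Section~\ref{sec_lower} gives the lower bounds. Section~\ref{sec_concl} concludes.

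\textbf{Mathematical Notation.}
All norms are $\infty$-norms, and $\mathbb B_r$ is the closed ball of radius $r$ around the origin. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. Logarithms have base two. We set $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and $\log^*M$ is the least $j$ with $\tow(j)\ge M$. A supremum or maximum over the empty set is $-\infty$.

\section{Background}\label{sec_back}
\textbf{Tubes.}
A stabilizing feedback keeps a disturbed linear system close to a nominal trajectory \cite{mayne2005}. Our disturbances will be small multiples of
\[
\Omega=\mathbb B_1\times\big(\mathcal G\oplus(-\mathcal G)\oplus E\mathbb B_1\big).
\]
\begin{assumption}[Peak-to-Peak Gain]\label{ass_gain}
A matrix $K$ and a number $\gamma$ are given such that, for every $k\ge0$, every $x=(p,z)\in\bigoplus_{j=0}^k(A+BK)^j\Omega$ satisfies $\|p\|\le\gamma$, $z\in\gamma\mathcal G$ and $Kx\in\gamma\mathcal U$.
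\end{assumption}
Any stabilizing $K$ has a finite $\gamma$. Our bounds are dimension-free over families of plants for which $\gamma$ stays bounded. For example, if $d'=0$, the sets $\mathcal G$ and $\mathcal U$ are unit cubes, and $\|(A+BK)^j\|\le\kappa\theta^j$ with $\theta<1$, one may take $\gamma=2\kappa\max\{1,\|K\|\}/(1-\theta)$.

Throughout, we set
\[
H=\lceil2\gamma/\delta\rceil,\qquad\hat{\mathcal G}=(1-\tfrac\delta2)\mathcal G,\qquad\hat{\mathcal U}=(1-\tfrac\delta2)\mathcal U.
\]
Suppose that a sequence $e_k=(e_k^p,e_k^z)$ satisfies $e_0\in\frac1H\Omega$ and $e_{k+1}-(A+BK)e_k\in\frac1H\Omega$. Since $\gamma/H\le\delta/2$, Assumption~\ref{ass_gain} gives
\begin{equation}\label{eq_tube}
\|e_k^p\|\le\tfrac\delta2,\qquad e_k^z\in\tfrac\delta2\mathcal G,\qquad Ke_k\in\tfrac\delta2\mathcal U\qquad\text{for all }k.
\end{equation}

\textbf{Computational Complexity.}
A rational system of linear inequalities can be solved in time polynomial in its bit size \cite{schrijver1986}. The problem 3-SAT has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis (ETH) \cite{impagliazzo2001}, 3-SAT with $M$ variables cannot be decided in time $2^{o(M)}$ times a polynomial in the formula size.

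\section{A Dimension-Free Control Architecture}\label{sec_arch}
The upper layer commands a value $a$ for $y(z,u)$. It also announces which commands it may issue during the next $H$ steps. This announcement is the mode, and it replaces $z$ in the planner. The lower layer keeps $z$ near a set from which the announcement can be honoured.

Let $\mathcal C=\frac1H\mathbb Z^d$. Let $[\cdot]$ round each coordinate to the nearest multiple of $1/H$, with ties rounded up. Define
\[
\mathcal A=\mathcal C\cap\mathbb B_1,\qquad\mathcal V=\{\nu:\mathbb P([v]=\nu)>0\}.
\]
For $d'=0$, the set $\mathcal V$ is a single point. We also fix the set $\mathcal W$ of values of $w$ for which the planner prepares. Either $\mathcal W=\mathbb R^d$ and $b=\infty$, or $\mathcal W$ is a closed axis-parallel cube of side $\rho\ge0$ and $b=(\lceil\rho H\rceil+1)^d$. In both cases, $[\cdot]$ takes at most $b$ values on any translate of $\mathcal W$.

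\subsection{Predictive Tracking by Averaging}
We define the sets $\mathcal M_h$ of \emph{modes} of depth $h$ recursively. Let $\mathcal M_0=\{\emptyset\}$. For $h\ge1$, an \emph{option} is a pair $(a,\varphi)$ with $a\in\mathcal A$ and $\varphi:\mathcal V\to\mathcal M_{h-1}$. A mode $q\in\mathcal M_h$ is a nonempty set of at most $b$ options. An option requests the output $a$, after which $\varphi([v])$ describes the possible further requests. Each $\mathcal M_h$ is finite, also for $b=\infty$.

The internal states that can serve a mode are given by $\mathcal R(\emptyset)=\hat{\mathcal G}$ and
\begin{equation}\label{eq_R}
\mathcal R(q)=\Big\{z\in\hat{\mathcal G}\ \Big|\ \forall(a,\varphi)\in q\ \ \exists u\in\hat{\mathcal U}:\ \|y(z,u)-a\|\le\tfrac1{2H},\ \ f(z,u,\nu)\in\mathcal R(\varphi(\nu))\ \ \forall\nu\in\mathcal V\Big\}.
\end{equation}
This is the feasible set of a scenario-tree MPC problem \cite{scokaert1998}. We never compute it explicitly, since a point in it can be found by linear programming.

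The truncation of a mode to depth $j$ is defined by
\[
q|_0=\emptyset,\qquad q|_j=\{(a,\varphi(\cdot)|_{j-1}):(a,\varphi)\in q\}\quad(j\ge1).
\]
For $q\in\mathcal M_h$, induction on the depth gives $q|_j\in\mathcal M_{\min\{h,j\}}$ and
\begin{equation}\label{eq_trunc}
q|_j=q\ \text{ if }j\ge h,\qquad(q|_j)|_i=q|_{\min\{i,j\}},\qquad\mathcal R(q)\subseteq\mathcal R(q|_j).
\end{equation}

The \emph{library} $\mathcal L_k$ of modes available at time $k$ is defined backwards from $\mathcal L_N=\{\emptyset\}$. For $k<N$ and $q\in\mathcal M_{\min\{H,N-k\}}$, a \emph{command} at $q$ is a pair $(a,F)$ with
\begin{equation}\label{eq_command}
F:\mathcal V\to\mathcal L_{k+1},\qquad(a,F(\cdot)|_{H-1})\in q.
\end{equation}
Thus a command selects an option and, away from the end of the horizon, extends the announcement by one step. We let $q\in\mathcal L_k$ if $\mathcal R(q)\ne\emptyset$ and $q$ has at least one command.

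The library only requires each mode to be feasible from \emph{some} internal state. The state reached by serving one mode may be far from every state that serves the next. To connect consecutive modes, we use the averaged sets
\[
\mathcal E(q)=\tfrac1H\big(\mathcal R(q|_1)\oplus\dots\oplus\mathcal R(q|_H)\big).
\]
By \eqref{eq_trunc} and convexity, $\mathcal R(q)\subseteq\mathcal E(q)\subseteq\hat{\mathcal G}$. These sets take the place of the terminal set $\{0\}$ of \cite{schmid2026}.

\begin{lemma}[Proof in Appendix~\ref{app_avg}]\label{lem_avg}
Let $k<N$, $q\in\mathcal L_k$ and $\bar z\in\mathcal E(q)$, and let $(a,F)$ be a command at $q$. Then there is $\bar u\in\hat{\mathcal U}$ with $\|y(\bar z,\bar u)-a\|\le\frac1{2H}$ and
\[
f(\bar z,\bar u,\nu)\in\mathcal E(F(\nu))\oplus\tfrac1H\big(\mathcal G\oplus(-\mathcal G)\big)\qquad\text{for all }\nu\in\mathcal V.
\]
\end{lemma}
The point $\bar z$ is an average of $H$ predictions of different ages. Only the oldest expires in one step, so replacing it moves the average by $O(1/H)$.

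We now define the closed loop. Take $q_0\in\mathcal L_0$ with $z_0\in\mathcal R(q_0)$, and set $c_0=[p_0]$ and $\bar z_0=z_0$. At time $k$, the upper layer picks a command $(a_k,F_k)$ at $q_k$. The lower layer takes $\bar u_k$ from Lemma~\ref{lem_avg} and applies
\begin{equation}\label{eq_input}
u_k=\bar u_k+K\big(x_k-(c_k,\bar z_k)\big).
\end{equation}
After $(w_k,v_k)$ has been read off the next state, the planner moves to
\begin{equation}\label{eq_planner}
c_{k+1}=a_k+[A_1c_k+w_k],\qquad q_{k+1}=F_k([v_k]).
\end{equation}
The lower layer then picks $\bar z_{k+1}\in\mathcal E(q_{k+1})$ with $f(\bar z_k,\bar u_k,[v_k])-\bar z_{k+1}\in\frac1H(\mathcal G\oplus(-\mathcal G))$.

\begin{proposition}[Proof in Appendix~\ref{app_avg}]\label{prop_track}
Let Assumption~\ref{ass_gain} hold, and let the commands be any functions of $(k,c_k,q_k)$. Then \eqref{eq_input} is an admissible controller, and almost surely $\|p_k-c_k\|\le\delta/2$ for all $k\le N$.
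\end{proposition}
For the quadcopter, a fraction $\delta/2$ of each constraint is held in reserve. This reserve absorbs the rounding errors and the changes of mode, so neither accumulates over time.

\subsection{Dynamic Programming over Grid Points and Modes}
Equation \eqref{eq_planner} is a Markov Decision Process (MDP) whose state does not contain $z$. Let
\[
\tilde{\mathcal S}=\mathcal C\cap(\mathcal S\ominus\mathbb B_{\delta/2}),\qquad\tilde{\mathcal T}=\mathcal C\cap(\mathcal T\ominus\mathbb B_{\delta/2}).
\]
For $q\in\mathcal L_k$, set $\tilde V_k(c,q)=1$ if $c\in\tilde{\mathcal T}$ and $\tilde V_k(c,q)=0$ if $c\notin\tilde{\mathcal S}$. For $c\in\tilde{\mathcal S}\setminus\tilde{\mathcal T}$, set $\tilde V_N(c,\emptyset)=0$ and
\begin{equation}\label{eq_dp}
\tilde V_k(c,q)=\max_{(a,F)}\ \mathbb E\Big[\mathds 1_{\mathcal W}(w)\,\tilde V_{k+1}\big(a+[A_1c+w],F([v])\big)\Big],
\end{equation}
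where the maximum is over the commands at $q$. The certificate is
\begin{equation}\label{eq_cert}
\tilde V=\max\big\{\tilde V_0([p_0],q):q\in\mathcal L_0,\ z_0\in\mathcal R(q)\big\}.
\end{equation}
If $\tilde V>-\infty$, we denote by $\pi$ the controller \eqref{eq_input} started from a maximizer of \eqref{eq_cert}. It uses a maximizer of \eqref{eq_dp} when $c_k\in\tilde{\mathcal S}\setminus\tilde{\mathcal T}$, and an arbitrary command otherwise.

\section{Error Bounds and Complexity}\label{sec_bounds}
\subsection{Comparison with All Controllers}
Proposition~\ref{prop_track} shows that the plant can follow the planner. Our main result adds the converse: the planner can match every controller of the tightened problem.

\begin{theorem}[Proof in Appendix~\ref{app_main}]\label{thm_main}
Let Assumption~\ref{ass_gain} hold and $\delta\in(0,1)$. Then
\[
\tilde V\ \ge\ V_\delta^\star-N\,\mathbb P(w\notin\mathcal W).
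\]
If $\tilde V>-\infty$, then $\pi$ is admissible and $V^\pi\ge\tilde V$. In particular, if $w\in\mathcal W$ almost surely and the tightened problem is feasible, then
\[
V_\delta^\star\le\tilde V\le V^\pi\le V^\star.
\]
\end{theorem}
The choice $\mathcal W=\mathbb R^d$ is always allowed. The theorem needs no density for the noise, and the tightening does not grow with $N$.

\subsection{Computational Cost}
We call an instance \emph{explicit} if all data are rational, $\mathcal S$ and $\mathcal T$ are finite unions of boxes, and $\mu$ has finite support. Its size $\ell$ is its bit size plus $N+\lceil\operatorname{diam}\mathcal S\rceil$.

For other sets and laws we keep the plant data rational and assume a bounding box for $\mathcal S$, whose diameter then enters $\ell$. We also assume oracles for membership in $\tilde{\mathcal S}$ and $\tilde{\mathcal T}$ and for the probabilities of boxes. Oracle calls and arithmetic on probabilities then count as single steps.

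\begin{theorem}[Proof in Appendix~\ref{app_cost}]\label{thm_cost}
Fix $d$, let Assumption~\ref{ass_gain} hold, and recall $H=\lceil2\gamma/\delta\rceil$. Every $\mathcal L_k$ has at most $\Phi$ modes, and $\tilde V$ and $\pi$ can be computed in time $\Phi\cdot\ell^{O(1)}$, where
\begin{enumerate}
\item[(a)] $\Phi=2^{O(H\log H)}$ if $\mu$ is a point mass and $\mathcal W$ is a point;
\item[(b)] $\Phi=2^{2^{O(H\log(H+\rho))}}$ if $\mathcal W$ is a cube of side $\rho$;
\item[(c)] $\Phi=\tow(O(H))$ if $\mathcal W=\mathbb R^d$.
\end{enumerate}
The implied constants depend only on $d$.
\end{theorem}
The dimensions $n$ and $m$ affect only the sizes of linear programs. One may also run the construction with any smaller collection of candidate modes. Proposition~\ref{prop_track} and the bound $V^\pi\ge\tilde V$ then remain valid, and only the comparison with $V^\star_\delta$ is lost.

\subsection{Removing the Tightening for Gaussian Noise}
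With Gaussian noise on the task state, the effect of the tightening vanishes uniformly over all plants.

\begin{corollary}[Proof in Appendix~\ref{app_gauss}]\label{cor_gauss}
Fix $d$, $\gamma$, $N$, $\varepsilon>0$ and a nondegenerate Gaussian law for $w$. Fix compact sets $\mathcal T\subseteq\mathcal S$ whose boundaries have Lebesgue measure zero, and a point $p_0\notin\mathcal T$ in the interior of $\mathcal S$. Consider any plant \eqref{eq_system} with $d'=0$, $z_0=0$ and $\|y\|\le1$ on $\mathcal G\times\mathcal U$ that satisfies Assumption~\ref{ass_gain} with this $\gamma$. In the oracle model above, an admissible controller $\pi$ and a number $\tilde V$ with
\[
\tilde V\le V^\pi\le V^\star\le\tilde V+\varepsilon
\]
can be computed in time polynomial in the bit size of $(A,B,K,\mathcal G,\mathcal U)$.
\end{corollary}

\section{Lower Bounds}\label{sec_lower}
The growth of $\Phi$ might appear to come from enumerating trees. The next result shows that it applies to every algorithm, layered or not.

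\begin{theorem}[Proof in Appendix~\ref{app_lower}]\label{thm_lower}
Consider explicit instances with $d=4$, $d'=0$ and $x_0=0$ that satisfy Assumption~\ref{ass_gain} with $\gamma=18$. Suppose that an algorithm, given such an instance and $\delta$, distinguishes
\[
V_\delta^\star=1\qquad\text{from}\qquad V^\star\le\tfrac12
\]
in time $\Psi(1/\delta)\,\ell^{O(1)}$.
\begin{enumerate}
\item[(a)] If $\Psi(t)=2^{o(t)}$, then ETH fails. This holds even if $\mu$ is one fixed point mass.
\item[(b)] If $\Psi(t)=2^{2^{o(t)}}$, then ETH fails. This holds even if $\mu$ is one fixed law on two points.
\item[(c)] If $\Psi(t)=\tow(o(t))$, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
By Theorem~\ref{thm_main}, computing $\tilde V$ solves this decision problem when $\mathcal W$ contains the support of $w$. Theorems~\ref{thm_cost} and~\ref{thm_lower} therefore give Table~\ref{tab_rates}. In particular, the problem is polynomial for each fixed $\delta$, yet unless $\mathrm P=\mathrm{NP}$ no tower of fixed height can serve as $\Psi$.

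In the proof, the internal state stores a fractional truth assignment. The store can be rewritten freely at rest, which keeps $\gamma$ small. At nearly full speed it can change by only $O(\delta)$ per step, so it persists for about $1/\delta$ steps. During that time the obstacles test whether a variable is fractional. Testing $M$ variables takes $M$ steps without noise, $O(\log M)$ steps with binary noise, and $O(\log^*M)$ steps with general noise.

\section{Conclusion}\label{sec_concl}
For constrained linear systems with a fixed task and noise dimension and a bounded peak-to-peak gain, a planner needs only a grid of the task space and a number of modes independent of the state dimension. It then matches every controller of a slightly tightened problem. Under standard complexity assumptions, the cost of a smaller tightening is exponential, doubly exponential or of tower type, depending on the noise.

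It remains open whether the logarithmic gaps in Table~\ref{tab_rates} can be closed and whether the lower bounds hold for $d<4$. Generating small libraries on demand would be the next step towards an implementation.

\appendices

\section{Proofs of Lemma~\ref{lem_avg} and Proposition~\ref{prop_track}}\label{app_avg}
\begin{proof}[Proof of Lemma~\ref{lem_avg}]
Write $\bar z=\frac1H\sum_{j=1}^Hz^j$ with $z^j\in\mathcal R(q|_j)$. By \eqref{eq_trunc} and \eqref{eq_command}, the pair $(a,F(\cdot)|_{j-1})$ is an option of $q|_j$ for $1\le j\le H$. Hence \eqref{eq_R} provides $u^j\in\hat{\mathcal U}$ with
\[
\|y(z^j,u^j)-a\|\le\tfrac1{2H},\qquad z_\nu^j:=f(z^j,u^j,\nu)\in\mathcal R(F(\nu)|_{j-1})\quad\text{for all }\nu\in\mathcal V.
\]
Let $\bar u=\frac1H\sum_ju^j\in\hat{\mathcal U}$. Linearity of $y$ gives $\|y(\bar z,\bar u)-a\|\le\frac1{2H}$.

Since $F(\nu)\in\mathcal L_{k+1}$, there is a point $z_\nu^{\mathrm{new}}\in\mathcal R(F(\nu))=\mathcal R(F(\nu)|_H)$. As $f(\cdot,\cdot,\nu)$ is affine,
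\[
f(\bar z,\bar u,\nu)=\frac1H\Big(\sum_{j=2}^Hz_\nu^j+z_\nu^{\mathrm{new}}\Big)+\frac1H\big(z_\nu^1-z_\nu^{\mathrm{new}}\big).
\]
The first term lies in $\mathcal E(F(\nu))$. Both points in the second term lie in $\hat{\mathcal G}\subseteq\mathcal G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_track}]
Almost surely $[v_k]\in\mathcal V$ for all $k$, and on the remaining null event the input may be set to zero. By Lemma~\ref{lem_avg} and induction, the closed loop is well defined, with $q_k\in\mathcal L_k$, $\bar z_k\in\mathcal E(q_k)\subseteq\hat{\mathcal G}$ and $\bar u_k\in\hat{\mathcal U}$. The points $\bar z_k$ and $\bar u_k$ can be fixed as functions of the finitely many possible histories of commands and values $[v_j]$. The controller is therefore Borel.

Let $e_k=x_k-(c_k,\bar z_k)$. Then $e_0\in\frac1H\Omega$, and \eqref{eq_system}, \eqref{eq_input} and \eqref{eq_planner} give
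\[
e_{k+1}-(A+BK)e_k=
\begin{bmatrix}
\big(y(\bar z_k,\bar u_k)-a_k\big)+\big(A_1c_k+w_k-[A_1c_k+w_k]\big)\\[2pt]
\big(f(\bar z_k,\bar u_k,[v_k])-\bar z_{k+1}\big)+E(v_k-[v_k])
\end{bmatrix}\in\tfrac1H\Omega.
\]
By \eqref{eq_tube}, we have $\|p_k-c_k\|\le\delta/2$, $z_k\in\hat{\mathcal G}\oplus\frac\delta2\mathcal G=\mathcal G$ and $u_k\in\hat{\mathcal U}\oplus\frac\delta2\mathcal U=\mathcal U$.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}
We say that a grid process $(c_k)$ \emph{succeeds} if there is $k\le N$ such that $c_k\in\tilde{\mathcal T}$, and $c_j\in\tilde{\mathcal S}$ and $w_j\in\mathcal W$ for all $j<k$.

Suppose that $\tilde V>-\infty$. By backward induction in \eqref{eq_dp}, the process \eqref{eq_planner} succeeds under $\pi$ with probability $\tilde V$. By Proposition~\ref{prop_track}, $\pi$ is admissible. Moreover, almost surely $c_j\in\tilde{\mathcal S}$ implies $p_j\in\mathcal S$, and $c_k\in\tilde{\mathcal T}$ implies $p_k\in\mathcal T$. Hence $V^\pi\ge\tilde V$.

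For the lower bound on $\tilde V$, we may assume that the tightened problem is feasible. Take any controller that is admissible for it. Let $(p_k,z_k,u_k)$ be its trajectory and $V'$ its reach-avoid probability for the tightened sets.

\emph{Step 1: Rounding the controller.}
Set $c_0=[p_0]$, $\hat z_0=z_0$, $e_k=(c_k,\hat z_k)-(p_k,z_k)$, $\hat u_k=u_k+Ke_k$ and
\begin{equation}\label{eq_rounded}
c_{k+1}=[y(\hat z_k,\hat u_k)]+[A_1c_k+w_k],\qquad\hat z_{k+1}=f(\hat z_k,\hat u_k,[v_k]).
\end{equation}
The first component of $e_{k+1}-(A+BK)e_k$ is a sum of two rounding errors, and the second is $E([v_k]-v_k)$. So \eqref{eq_tube} applies. Almost surely, $\hat z_k\in\hat{\mathcal G}$, $\hat u_k\in\hat{\mathcal U}$ and $\|c_k-p_k\|\le\delta/2$. Thus $p_k\in\mathcal S\ominus\mathbb B_\delta$ implies $c_k\in\tilde{\mathcal S}$, and likewise for the target. A union bound gives
\begin{equation}\label{eq_step1}
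\mathbb P\big((c_k)\text{ succeeds}\big)\ge V'-N\,\mathbb P(w\notin\mathcal W).
\end{equation}

\emph{Step 2: Passing to a Markov policy.}
Let $\mathcal Z_N=\hat{\mathcal G}$ and, for $k<N$,
\[
\mathcal U_k(z)=\{u\in\hat{\mathcal U}:f(z,u,\nu)\in\mathcal Z_{k+1}\ \forall\nu\in\mathcal V\},\qquad
\mathcal Z_k=\{z\in\hat{\mathcal G}:\mathcal U_k(z)\ne\emptyset\}.
\]
The sets $\mathcal Z_k$ are polytopes. The variable $[v_k]$ is independent of $(\hat z_k,\hat u_k)$ and takes each value in $\mathcal V$ with positive probability. Backward induction therefore shows that $\hat z_k\in\mathcal Z_k$ and $\hat u_k\in\mathcal U_k(\hat z_k)$ almost surely. In particular, $z_0\in\mathcal Z_0$.

For $z\in\mathcal Z_k$, set $J_k(c,z)=1$ if $c\in\tilde{\mathcal T}$ and $J_k(c,z)=0$ if $c\notin\tilde{\mathcal S}$. For $c\in\tilde{\mathcal S}\setminus\tilde{\mathcal T}$, set $J_N(c,z)=0$ and
\begin{equation}\label{eq_J}
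J_k(c,z)=\max_{u\in\mathcal U_k(z)}\mathbb E\Big[\mathds 1_{\mathcal W}(w)\,J_{k+1}\big([y(z,u)]+[A_1c+w],f(z,u,[v])\big)\Big].
\end{equation}
The expectation is a finite sum over $\tilde{\mathcal S}\times\mathcal V$, with weights that depend on $(z,u)$ only through $[y(z,u)]\in\mathcal A$. By induction, $J_k(c,\cdot)$ takes finitely many values, and its level sets are finite Boolean combinations of half-spaces. Here we use that such sets are closed under projection, by Fourier--Motzkin elimination. Hence the maximum is attained and $J_k$ is Borel.

The input $\hat u_k$ is feasible in \eqref{eq_J}, and $(w_k,v_k)$ is independent of the past. Backward induction along \eqref{eq_rounded} then yields
\begin{equation}\label{eq_step2}
\mathbb P\big((c_k)\text{ succeeds}\big)\le J_0(c_0,z_0).
\end{equation}

\emph{Step 3: Reading off the modes.}
For $k<N$, $c\in\mathcal C$ and $z\in\mathcal Z_k$, fix an input $u_c\in\mathcal U_k(z)$ that maximizes \eqref{eq_J} if $c\in\tilde{\mathcal S}\setminus\tilde{\mathcal T}$ and is arbitrary otherwise. Suppressing the dependence on $k$ and $z$, write
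\[
a_c=[y(z,u_c)],\qquad z_{c,\nu}=f(z,u_c,\nu),\qquad D_c=\{a_c+[A_1c+w]:w\in\mathcal W\}.
\]
Then $a_c\in\mathcal A$, $z_{c,\nu}\in\mathcal Z_{k+1}$ and $1\le|D_c|\le b$. For nonempty $D\subseteq\mathcal C$ with $|D|\le b$, define $Q_N(D,z)=\emptyset$ and
\[
Q_k(D,z)=\Big\{\big(a_c,\ \nu\mapsto Q_{k+1}(D_c,z_{c,\nu})\big):c\in D\Big\}.
\]
By backward induction, $Q_k(D,z)\in\mathcal M_{N-k}$, and the inputs $u_c$ show that $z\in\mathcal R(Q_k(D,z))$. Let $q_k(D,z)=Q_k(D,z)|_H$. By \eqref{eq_trunc}, we also have $z\in\mathcal R(q_k(D,z))$. We claim that
\begin{equation}\label{eq_claim}
q_k(D,z)\in\mathcal L_k,\qquad\tilde V_k(c,q_k(D,z))\ge J_k(c,z)\quad\text{for all }c\in D.
\end{equation}

This is clear for $k=N$. Assume it for $k+1$, take $c\in D$, and put $F_c(\nu)=q_{k+1}(D_c,z_{c,\nu})\in\mathcal L_{k+1}$. By \eqref{eq_trunc},
\[
\big(a_c,F_c(\cdot)|_{H-1}\big)=\big(a_c,Q_{k+1}(D_c,z_{c,\cdot})|_{H-1}\big)\in Q_k(D,z)|_H.
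\]
So $(a_c,F_c)$ is a command at $q_k(D,z)$, and this mode belongs to $\mathcal L_k$. If $c\notin\tilde{\mathcal S}\setminus\tilde{\mathcal T}$, the inequality in \eqref{eq_claim} holds with equality. Otherwise, insert $(a_c,F_c)$ in \eqref{eq_dp}. For $w\in\mathcal W$ the next grid point lies in $D_c$, so the induction hypothesis bounds the expectation below by that in \eqref{eq_J} at $u=u_c$. This proves \eqref{eq_claim}.

Taking $k=0$, $D=\{c_0\}$ and $z=z_0$ gives $\tilde V\ge J_0(c_0,z_0)$. Combine this with \eqref{eq_step1} and \eqref{eq_step2}, and take the supremum over controllers. \qed

\section{Proof of Theorem~\ref{thm_cost}}\label{app_cost}
Let $\alpha=(2H+1)^d$, so that $|\mathcal A|=\alpha$ and $|\mathcal V|\le\alpha$. Write $m_h=|\mathcal M_h|$. There are $o_h=\alpha\,m_{h-1}^{|\mathcal V|}$ options of depth $h$. Both sequences are nondecreasing, and
\[
m_0=1,\qquad m_h\le\min\{o_h^{\,b},2^{o_h}\}.
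\]
\begin{enumerate}
\item[(a)] Here $b=|\mathcal V|=1$, so $m_h\le\alpha^h$.
\item[(b)] Here $\log m_h\le b\alpha(1+\log m_{h-1})$. Hence $1+\log m_H\le(1+b\alpha)^H=2^{O(H\log(H+\rho))}$.
\item[(c)] If $r\ge\max\{\alpha,m_{h-1}\}$, then $o_h\le r^{r+1}\le2^{2^r}$. Hence $m_H\le\tow(3H+\log^*\alpha)$.
\end{enumerate}
Each mode has at most $o_{H+1}$ commands.

Unfolding \eqref{eq_R} for a mode of depth at most $H$ gives a tree with at most $(H+1)(\min\{b,o_H\}|\mathcal V|)^H$ nodes. Introduce a state variable for each node and an input variable for each option at a node. Then each of the conditions $\mathcal R(q)\ne\emptyset$ and $z_0\in\mathcal R(q)$ is the feasibility of a linear system, whose size is polynomial in $\ell$, $H$ and the number of nodes. We solve these systems for all modes of depth at most $H$ and store the solutions. The libraries follow by enumeration.

The stored solutions also specify the lower layer. In the proof of Lemma~\ref{lem_avg}, each $z^j$ is a node of a stored solution, pruned to depth $j$ at time zero. The points $u^j$ and $z^j_\nu$ are read off that solution, and $z_\nu^{\mathrm{new}}$ is the root of the solution stored for $F(\nu)$.

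The set $\tilde{\mathcal S}$ lies in a box with at most $(H\ell+1)^d$ grid points. Each expectation in \eqref{eq_dp} is a sum over $\tilde{\mathcal S}\times\mathcal V$, and each weight is the $\mu$-probability of a box. For explicit instances, inclusion of a cube in a union of boxes is decided in polynomial time for fixed $d$, by cutting the cube along all box coordinates. The values $\tilde V_k$ have polynomial bit size, because their denominators divide the $N$th power of a common denominator of the weights of $\mu$.

The total time is thus $\ell^{O(1)}$ times a polynomial in $H$, $m_H$, $o_{H+1}$ and the tree size. In each of the three cases, this polynomial has the stated form. \qed

\section{Proof of Corollary~\ref{cor_gauss}}\label{app_gauss}
The zero input is admissible for the tightened problem. By Theorems~\ref{thm_main} and~\ref{thm_cost} with $\mathcal W=\mathbb R^d$, it suffices to find $\delta$, independent of the plant, with $V^\star\le V_\delta^\star+\varepsilon$.

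Take an admissible controller. Since $d'=0$, the internal state is determined by the past inputs, so the controller has the form $u_k=\pi_k(p_0,\dots,p_k)$. Consider the scaled controller $u_k=(1-\delta)\pi_k(p_0,\dots,p_k)$. Along any fixed sequence of task states, it produces $1-\delta$ times the original internal states, because $z_0=0$. Under both controllers, $(p_1,\dots,p_N)$ has an everywhere positive density. Hence the scaled controller satisfies the tightened constraints almost surely.

For almost every history, the two conditional laws of $p_{k+1}$ are translates of the law of $w$ whose shifts differ by at most $\delta$. Let $\Delta(\delta)$ be the largest total variation distance between two such translates. By stepwise coupling, the two path laws differ by at most $N\Delta(\delta)$ in total variation.

Let $\mathcal D_\delta$ be the union of $\mathcal S\setminus(\mathcal S\ominus\mathbb B_\delta)$ and $\mathcal T\setminus(\mathcal T\ominus\mathbb B_\delta)$, and take $\delta$ so small that $p_0\in\mathcal S\ominus\mathbb B_\delta$. A path that meets the original specification and has $p_1,\dots,p_N\notin\mathcal D_\delta$ also meets the tightened one. If $\kappa$ bounds the density of $w$, it follows that
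\[
V^\star-V_\delta^\star\le N\big(\Delta(\delta)+\kappa\operatorname{vol}\mathcal D_\delta\big).
\]
As $\delta\to0$, we have $\Delta(\delta)\to0$, and the bounded sets $\mathcal D_\delta$ decrease to the null set $\partial\mathcal S\cup\partial\mathcal T$. The right-hand side does not depend on the plant. \qed

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}
Take a 3-SAT formula with $M\ge2$ variables and three literals per clause, repetitions allowed. A literal is a pair $(i,\sigma)\in\{1,\dots,M\}\times\{\pm1\}$. It is true under $s\in\{\pm1\}^M$ if $s_i=\sigma$. We construct in polynomial time an instance with $V_\delta^\star=1$ if the formula is satisfiable and $V^\star\le\frac12$ otherwise.

\emph{Step 1: Three tests.}
A test consists of a graph, a law for symbols, and rules.

The graph has layers $\Gamma_1,\dots,\Gamma_h$, where $\Gamma_1$ is the set of literals. Each node $g\in\Gamma_j$ has a nonempty label set $\lab(g)\subseteq\{\pm1\}$ and children $\ch(g)\subseteq\Gamma_{j+1}$, with $\Gamma_{h+1}=\emptyset$. A node without children is a leaf. There are numbers $\omega_j\ge0$, equal to zero unless specified, such that
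\begin{equation}\label{eq_overlap}
\sum_j\omega_j\le\tfrac1{32},\qquad|\ch(g)\cap\ch(g')|\le\omega_j|\ch(g)|\quad\text{for distinct }g,g'\in\Gamma_j.
\end{equation}

A round has phases $j=0,\dots,h$. In phase $j$, the controller sees a fresh i.i.d.\ symbol $\xi_j$ and produces a letter $\lambda_j\in\{-1,0,1\}$. The rules require $\lambda_j\in\mathcal P_j$, where the nonempty set $\mathcal P_j$ depends only on $(\xi_j,\xi_{j-1},\lambda_{j-1})$. We always take $\mathcal P_0=\{0\}$. Each test also has a number $\chi$, which will bound its detection probability from below.

\emph{Test (a).} Let $h=M$, with a single symbol. The graph consists of disjoint paths. The path starting at $(i,\sigma)$ has $i$ nodes. Its last node has label set $\{\sigma\}$, and the others have $\{\pm1\}$. Let $\mathcal P_j=\{\pm1\}$ for $j\ge1$, and $\chi=1$.

\emph{Test (b).} Let $h=\lceil\log M\rceil+1$, and let the symbols be fair bits. Give the variables distinct addresses in $\{\pm1\}^{h-1}$. The graph consists of disjoint paths with $h$ nodes. Along the path starting at $(i,\sigma)$, the label sets are singletons that spell the address of $i$ followed by $\sigma$. Let $\mathcal P_j=\{2\xi_j-1\}$ for $1\le j<h$, $\mathcal P_h=\{\pm1\}$, and $\chi=2^{1-h}$.

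\emph{Test (c).} Let $\lab(i,\sigma)=\{\sigma\}$ and $L_j=\lceil\log|\Gamma_j|\rceil$. While $L_j>64$, build the next layer as follows. Choose a prime $r_j\in[L_j^2,2L_j^2]$ and let $\Gamma_{j+1}$ be a copy of $\mathbb F_{r_j}^2$, with all label sets $\{+1\}$. Assign to the nodes of $\Gamma_j$ distinct polynomials of degree less than $L_j$ with coefficients in $\{0,1\}$. The children of a node are the $r_j$ points on the graph of its polynomial. Two such graphs share fewer than $L_j$ points, so we take $\omega_j=1/L_j$.

For $L_j>64$ we have $L_{j+1}\le3+4\log L_j\le L_j/2$. Hence the first index $j^*$ with $L_{j^*}\le64$ satisfies $j^*=O(\log^*M)$, and $\sum_j\omega_j\le2/64$. Attach to each node of $\Gamma_{j^*}$ its own path of $64$ further nodes. Give these paths singleton label sets that spell distinct words in $\{\pm1\}^{64}$. Thus $h=j^*+64$, and \eqref{eq_overlap} holds.

The symbols of test (c) form $h$ groups: the variables, and the layers $\Gamma_2,\dots,\Gamma_h$. A symbol is drawn by choosing a group uniformly and then an element of it uniformly. Write $g_1=(\xi_1,\lambda_1)$ and $g_j=\xi_j$ for $j\ge2$. The rules are
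\[
\mathcal P_1=\begin{cases}\{\pm1\}&\text{if $\xi_1$ is a variable,}\\\{0\}&\text{otherwise,}\end{cases}
\qquad
\mathcal P_j=\begin{cases}\lab(g_j)&\text{if }g_{j-1}\in\Gamma_{j-1}\text{ and }g_j\in\ch(g_{j-1}),\\\{0\}&\text{otherwise,}\end{cases}
\quad(j\ge2).
\]
Let $\chi=\prod_{j=1}^h(h|\Gamma_j|)^{-1}$. Since $\sum_{j\le j^*}L_j\le2L_1$ and $h^h=O(M)$, we have $1/\chi=O(M^3)$.

In all three tests, $1/\chi$ is an integer of polynomial magnitude. We number the symbols $0,1,\dots$ and set
\[
\delta=\frac1{40h},\qquad N=\frac{h+1}{\chi}.
\]
The horizon thus consists of $1/\chi$ rounds. Time $k$ has phase $k\bmod(h+1)$. Within a round we index quantities by their phase.

\emph{Step 2: The plant.}
The input is $u=(\beta,s,\eta,\tau)$. Here $\beta$ has an entry $\beta(g)$ for each node, $s\in\mathbb R^M$, and $\eta,\tau\in\mathbb R$. Let $\mathcal U=\mathbb B_1$. The internal state records recent inputs, $z_{k+1}=(u_k,\beta_{k-1})$ with $\beta_{-1}=0$, which is linear in $(z_k,u_k)$. Let $\mathcal G$ be the set of $z=(\beta,s,\eta,\tau,\beta^-)\in\mathbb B_1$ with
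\begin{subequations}\label{eq_G}
\begin{align}
\textstyle\sum_{(i,\sigma)\in\text{clause}}\sigma s_i&\ge-1&&\text{for each clause},\label{eq_G1}\\
\beta(i,\sigma)&\ge\tfrac12(1-\sigma s_i)-2(1-\tau)&&\text{for each literal},\label{eq_G2}\\
\operatorname{avg}_{g'\in\ch(g)}\beta(g')&\ge\beta^-(g)-\omega_j-(1-\lambda\eta)&&\text{for each }j,\ g\in\Gamma_j,\ \lambda\in\lab(g).\label{eq_G3}
\end{align}
\end{subequations}
An average over the empty set is zero. Substitution shows that $\mathbb B_{1/3}\subseteq\mathcal G$.

The task state follows
\[
p^1_{k+1}=4\xi_{k+1},\qquad p^2_{k+1}=p^1_k+\eta_k,\qquad p^3_{k+1}=p^2_k,\qquad p^4_{k+1}=p^4_k+\tau_k+10.
\]
Thus $y=(0,\eta,0,\tau)$ and $w_k=(4\xi_{k+1},0,0,10)$. In agreement with $x_0=0$, the symbols at times $-1$ and $0$ and the letter at time $-1$ are taken to be zero. When choosing $u_k$, the controller knows $\xi_k$ but not $\xi_{k+1}$.

Let $K$ set $\tau=-p^4$ and all other inputs to zero. Then $A+BK$ maps $(p,z)$ to $\big((0,p^1,p^2,0),(0,0,0,-p^4,\beta)\big)$. Hence $\|K\|\le1$, $\|A+BK\|\le1$ and $(A+BK)^3=0$. Since $\Omega\subseteq\mathbb B_2$, the sums in Assumption~\ref{ass_gain} lie in $\mathbb B_6$. The assumption holds with $\gamma=18$.

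\emph{Step 3: The safe set.}
Let $\bar\tau_k=1$ in phase $0$ and $\bar\tau_k=0$ otherwise. Put $t_k=\sum_{i<k}(10+(1-\delta)\bar\tau_i)$. The set $\mathcal S$ is the union of $\mathbb B_\delta$ and, for $0\le k<N$, the cubes of radius $\delta$ centred at
\[
\big(4\xi^+,\ 4\xi+(1-\delta)\lambda,\ 4\xi^-+(1-\delta)\lambda^-,\ t_{k+1}\big).
\]
Here $\xi^+,\xi,\xi^-$ range over all symbols, $\lambda^-$ ranges over $\{-1,0,1\}$, and $\lambda\in\mathcal P_j(\xi,\xi^-,\lambda^-)$ for the phase $j$ of $k$. The target $\mathcal T$ consists of the cubes with $k=N-1$. The instance is explicit, has polynomial size $\ell$, and can be built in polynomial time.

Consider an admissible trajectory that has remained in $\mathcal S$ up to time $k+1$. The increments of $p^4$ lie in $[9,11]$ and those of $t_k$ in $[10,11]$. By induction, $|p_i^4-t_i|\le\delta$ for all $i\le k+1$. So the target can be reached only at time $N$.

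Next, $p^2_{k+1}=4\xi_k+\eta_k$ with $|\eta_k|\le1$, and $p^3_{k+1}=p^2_k$. A cube containing $p_{k+1}$ must therefore have $\xi=\xi_k$ and $\xi^-=\xi_{k-1}$. There is a unique letter $\lambda_k$ with $|\eta_k-(1-\delta)\lambda_k|\le\delta$, and the cube has $\lambda=\lambda_k$ and $\lambda^-=\lambda_{k-1}$. Consequently, the letters obey the rules, and
\begin{equation}\label{eq_forced}
\tau_k\ge1-3\delta\ \text{ in phase }0,\qquad\lambda_k\eta_k\ge1-2\delta\ \text{ if }\lambda_k\ne0.
\end{equation}

Conversely, suppose that some admissible controller, viewed as a function of the noise, always uses $\tau_k=\bar\tau_k$ and $\eta_k=\lambda_k$ for letters that obey the rules. Multiplying its inputs by $1-\delta$ meets the tightened constraints and puts every $p_k$ at the centre of a cube. Then $V_\delta^\star=1$.

\emph{Step 4: Satisfiable formulas.}
Let $s^*$ be a satisfying assignment. We construct a controller of the kind just described. In each round it maintains sets $\mathcal B_j\subseteq\Gamma_j$, and $\beta_j$ is the indicator of $\mathcal B_{j+1}$.

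In phase $0$, it uses $s=s^*$ and lets $\mathcal B_1$ be the set of false literals. In phase $j\ge1$, it uses $s=0$. Call $g\in\mathcal B_j$ \emph{hit} if $\lambda_j\in\lab(g)$. Let $\mathcal B_{j+1}$ be the set of children of hit nodes. In test (c), remove from it the children of $g_j$ whenever $g_j\in\Gamma_j$.

Constraints \eqref{eq_G1} and \eqref{eq_G2} hold in every phase. The right-hand side of \eqref{eq_G3} is nonpositive unless $g$ is hit in the current phase $j$, in which case it is at most $1-\omega_j$. By \eqref{eq_overlap}, it remains to ensure that no leaf is hit and, in test (c), that $g_j\notin\mathcal B_j$.

In test (a), choose $\lambda_j=s_j^*$. The path of the false literal $(i,-s_i^*)$ ends in layer $i$ with label $-s_i^*$, so its leaf is not hit.

In test (b), the set $\mathcal B_h$ has at most one node, because the addresses are distinct and each variable has one false literal. Choose $\lambda_h$ different from the label of that node, if there is one.

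In test (c), choose $\lambda_1=s_i^*$ if $\xi_1$ is the variable $i$. All other letters are prescribed. As long as $g_1,\dots,g_j$ is a path from $\Gamma_1$, we have $g_j\notin\mathcal B_j$ by construction. At the first phase in which it is not such a path, the rule gives $\lambda_j=0$. No node is then hit and all later sets of the round are empty, so from this phase on there is nothing to check. Finally, suppose that the path continues to phase $h$. The last $64$ letters then spell the word attached to $g_{j^*}$. If a leaf were hit, all $64$ nodes of its attached path would have been hit. Since the words are distinct, this leaf would be $g_h$, which is not in $\mathcal B_h$.

Hence $V_\delta^\star=1$ in all three tests.

\emph{Step 5: Unsatisfiable formulas.}
Fix an admissible controller and a round. Condition on a history up to phase $0$ of this round that has remained in $\mathcal S$. The vector $s$ used in phase $0$ is then determined. It has an entry with $|s_i|\le\frac13$, since otherwise its signs would satisfy every clause by \eqref{eq_G1}. Fix such an $i$.

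Call a path $g_1,\dots,g_r$ from a literal of variable $i$ to a leaf \emph{fatal} if $\lambda_j\in\lab(g_j)$ for all $j\le r$, and $g_{j+1}$ maximizes $\beta_j$ over $\ch(g_j)$ for all $j<r$. A trajectory that remains in $\mathcal S$ through the end of the round has no fatal path. Indeed, \eqref{eq_G2}, \eqref{eq_G3} and \eqref{eq_forced} would give
\[
\beta_0(g_1)\ge\tfrac13-6\delta,\qquad\beta_j(g_{j+1})\ge\beta_{j-1}(g_j)-\omega_j-2\delta\quad(j<r),\qquad0\ge\beta_{r-1}(g_r)-\omega_r-2\delta.
\]
Adding these inequalities yields
\[
0\ \ge\ \tfrac13-\tfrac1{32}-(6+2h)\delta\ \ge\ \tfrac13-\tfrac1{32}-\tfrac15\ >\ 0,
\]
a contradiction.

We now exhibit an event of conditional probability at least $\chi$ on which a safe round would have a fatal path.
\begin{enumerate}
\item[(a)] Take the sure event and the path starting at $(i,\lambda_i)$.
\item[(b)] Take the event that $2\xi_1-1,\dots,2\xi_{h-1}-1$ is the address of $i$, and the path starting at $(i,\lambda_h)$.
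\item[(c)] Take the event that $\xi_1=i$ and, for $1\le j<h$, the symbol $\xi_{j+1}$ is the first maximizer of $\beta_j$ over $\ch(g_j)$. To define this event on all trajectories, use $g_1=(i,\operatorname{sign}\eta_1)$ with $\operatorname{sign}0=1$, which agrees with $(i,\lambda_1)$ on safe ones. Each required symbol is determined before it is drawn, so the event has probability at least $\chi$. On a safe trajectory, the rules give $\lambda_j\in\lab(g_j)$ for all $j$.
\end{enumerate}
Each round is therefore survived with conditional probability at most $1-\chi$. Reaching the target requires surviving all $1/\chi$ rounds, so $V^\star\le(1-\chi)^{1/\chi}\le e^{-1}<\frac12$.

\emph{Step 6: Running times.}
In the three tests, $1/\delta=40h$ is $O(M)$, $O(\log M)$ and $O(\log^*M)$, respectively. The law $\mu$ is a fixed point mass in test (a) and a fixed two-point law in test (b). An algorithm as in part (a) or (b) of the theorem would decide 3-SAT in time $2^{o(M)}$ times a polynomial, contradicting ETH. Since $\tow(o(\log^*M))\le M$ for large $M$, an algorithm as in part (c) would decide 3-SAT in polynomial time. \qed

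\end{document}
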